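\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dyck}{\mathsf{Dyck}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\vol}{\mathrm{vol}}

\title{Narrow Transformers cannot hide the stack:\\ a sharp threshold for myopic interpretability on Dyck grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wen} showed that a Transformer can generate a bounded Dyck language with attention patterns that carry no trace of the grammar. Their networks have width proportional to the nesting depth $D$. We determine how much width this phenomenon requires. Consider any $L$-layer causal Transformer whose width is well below $D^{1/(L+1)}$ and which beats chance on an explicit family of prefixes. We prove that some \emph{single head} is stack-like up to a linear map: a linear probe of its attention pattern returns the exact position of the last unmatched bracket, at a rate that depends only logarithmically on the number of candidates. The only regularity assumption is Lipschitz continuity. Conversely, at width $D^{(1+o_L(1))/L}$ the language can be generated exactly with attention patterns that do not depend on the input at all. The threshold exponent is therefore asymptotic to $1/L$. Finally, on the usual training distribution, input-independent attention needs only polylogarithmic width and $O(\log\log D)$ layers, although every such model is at chance on our prefixes.
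\end{abstract}

\section{Introduction}

Attention patterns are the most visible part of a Transformer, and there is a long debate over what they reveal about its computation \citep{jain,wiegreffe}. Dyck grammars make the question precise. To close a bracket, a parser has to find the last unmatched open bracket. For $k$ bracket types, two layers of width $O(\log k)$ can do this with a head that points at that bracket \citep{yao}, and training sometimes finds this \emph{stack-like} pattern \citep{ebrahimi}.

\citet{wen} proved that the pattern is optional, since even uniform attention suffices. They concluded that \emph{myopic} methods, which inspect one component at a time, are unreliable. They also asked what benefit interpretable patterns bring, and left a multi-head theory open. Their construction, however, has a coordinate for each pair of a type and a depth, so the entire stack fits inside one token. This leaves three questions.
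\begin{enumerate}
\item[(Q1)] In a narrower model, must the attention reflect the stack? If so, is this visible in one head, or can a deep multi-head network spread it beyond the reach of myopic methods?
\item[(Q2)] What is the least width at which attention can be completely uninformative?
\item[(Q3)] Is a good fit to the training distribution enough to force informative attention?
\end{enumerate}

\paragraph{Our contributions.} We answer these questions for nesting depth $D$, any number $L$ of layers and any number of heads.
\begin{itemize}
\item \textbf{A single head reveals the stack} (Theorem~\ref{thm:main}). In a controlled experiment with about $D^{1/(L+1)}$ candidate positions, a width-$W$ model with constant advantage over chance has a head whose pattern is mapped linearly to the stack-like one on a $\widetilde\Omega(1/W)$ fraction of inputs. For an accurate model, $\widetilde O(W)$ linear maps per head cover almost all inputs.
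\item \textbf{The threshold is sharp} (Theorem~\ref{thm:frozen}). With width $D^{(1+o_L(1))/L}$, all attention patterns can be fixed in advance. At constant depth, informative attention thus reduces the required width from a power of $D$ to $O(\log k)$.
\item \textbf{The training distribution hides the threshold} (Theorem~\ref{thm:typical}). At polylogarithmic width, fixed patterns need $\Theta(\log D/\log\log D)$ layers to be correct on all inputs, but only $O(\log\log D)$ layers to be correct with overwhelming probability.
\end{itemize}

\subsection{Related Work}

Earlier theory on attention as explanation mostly shows that patterns are not determined by the function computed \citep{brunner,wen}. The closest necessary condition is the balance condition of \citet{wen}. It concerns two-layer, one-head models with a minimal first layer and nearly optimal loss, and uniform attention satisfies it. Linear probes of attention weights have been used empirically \citep{coenen}. For trained Dyck models, \citet{sharma} find that attention to the top of the stack is causally important, and \citet{friedman} find that simplified proxies can be faithful in distribution and unfaithful outside it. Input-independent attention is studied experimentally by \citet{hassid} and \citet{dong}.

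Recurrent models need $\Omega(D\log k)$ bits of memory for Dyck \citep{hewitt}. Indexing and recall give lower bounds for recurrent, linear-attention and convolutional models \citep{arora,kozachinskiy}, and \citet{altabaa} prove a bandwidth bound for unbounded Dyck. A single-cut argument of this kind cannot give our result. A Transformer keeps all past tokens, and the next $s$ brackets need only $s$ stack entries, which fixed patterns could have prefetched. We use $L$ cuts and blocks of decreasing length, an idea from the multi-layer lower bound of \citet{chen}. They show that a task is hard for all small Transformers, whereas we extract structure from every solution of an easy task.

Our constructions are related to the oblivious tape simulation of \citet{pippenger}. They also use the cancellation of matched brackets from \citet{wen} and fast rectangular matrix multiplication \citep{lotti}.

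\section{Setup and notation}

\paragraph{Dyck languages.} $\dyck_{k,D}$ consists of the balanced strings over $k\ge2$ bracket types with nesting depth at most $D$. A prefix occupies positions $1,\dots,N$, after a starting token at position $0$. We write $h_t$ for the depth after position $t$. If $h_t>0$, the \emph{target} at $t$ is the last unmatched open bracket. Row $t$ of the \emph{stack-like pattern} is the indicator vector of the target's position.

The \emph{training distribution} is that of \citet{wen} with $q=1/2$. The next bracket opens or closes with equal probability, except at depths $0$ and $D$, and open brackets have uniform types. Logarithms are in base two.

\paragraph{Transformer architecture.} The state $z^0_t$ is any embedding of the token and its position. A head in layer $\ell$ computes an \emph{attention pattern} $A$ and outputs $o_t$:
\[
A_{t,j}=\frac{\mu_{t,j}\exp s(z^{\ell-1}_t,z^{\ell-1}_j)}{\sum_{j'\le t}\mu_{t,j'}\exp s(z^{\ell-1}_t,z^{\ell-1}_{j'})}\quad(j\le t),
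\qquad o_t=\sum_{j\le t}A_{t,j}\,v(z^{\ell-1}_j).
\]
Each head has its own score function $s$, value map $v$ with range in $[-1,1]^d$, and fixed positional bias or mask $\mu\ge0$ with nonzero rows. With $H$ heads per layer, the next state is $z^\ell_t=g_\ell(z^{\ell-1}_t,o^1_t,\dots,o^H_t)$. The output $\pi(z^L_t)$ is a distribution on $[k]$ that predicts the type of the target, and hence the only legal closing bracket.

The \emph{width} is $W=Hd$. We do not restrict the dimension of states, keys or queries, or the size of feed-forward networks. All maps $s,v,g_\ell,\pi$ are $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge1$. After clipping and rescaling activations, this includes standard Transformers and the architecture of \citet{wen}, with any positive LayerNorm constant. Our width bounds depend only on $\log\Lambda$.

A Transformer is \emph{frozen} if its attention patterns do not depend on the input. It \emph{solves} $\dyck_{k,D}$ at length $N$ if it gives probability one to the target's type at every position of positive depth in every valid prefix of length $N$.

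\section{Theoretical Analyses}\label{sec:theory}

\subsection{A Single Head Is Stack-Like Up To a Linear Map}

No theorem can force a head to point at the target literally. Call $\max(h_{t-1},h_t)$ the \emph{level} of bracket $t$. Let a second-layer head give relative weight $1$ to brackets whose level is the current depth, and weight $2$ to all other positions. Its normalizer can be recovered from the starting token. Comparing with a uniform head then gives the sum of the binary codes of the types at that level. Modulo two, matched pairs cancel and the target's type remains. This model has width $O(\log k)$, and the target receives the smallest weight in its row. We therefore ask for stack-like attention up to a linear map.

Our experiment pushes random brackets and then pops a random number of them, revealing that number one bit at a time. Let $b=2^\beta$ be the largest power of two with $n:=b^{L+1}\le D-2$. We assume $b\ge2$, so that $b\ge D^{1/(L+1)}/3$. Put $m=L\beta$, so that $n=b2^m$.

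\begin{definition}[Test prefixes]
For $x=(x_0,\dots,x_n)\in[k]^{n+1}$ and $i\in\{0,1\}^m$, the prefix $w(x,i)$ has length $2n+1$ and consists of the following blocks.
\begin{itemize}
\item Block $0$ opens brackets of types $x_n,\dots,x_0$, in this order.
\item Block $c\in[m]$ has length $n/2^c$. If $i_c=1$, it consists of the next $n/2^c$ closing brackets. If $i_c=0$, it consists of matched pairs $()()\cdots()$ of type $1$.
\item Block $m+1$ consists of the next $b$ closing brackets.
\end{itemize}
At the $u$-th position of block $m+1$, the target has type $x_j$ with $j=u+\sum_c i_cn/2^c$. Let $\acc(x,i)$ be the probability the model gives to this type, averaged over $u\in[b]$. The model's \emph{advantage} is $\gamma=\E[\acc]-1/k$, for uniform $x$ and $i$.
\end{definition}

The map $(i,u)\mapsto j$ is a bijection onto $[n]$. Split $i$ into $L$ consecutive \emph{digits} of $\beta$ bits each.

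\begin{definition}[Lines and probes]
An \emph{$\ell$-line} is a set of $b$ test prefixes obtained by varying digit $\ell$ while fixing $x$ and the other digits. The final targets of these prefixes lie at $b$ distinct positions, which index the coordinates of $\R^b$.

A \emph{probe} for a head in layer $\ell$ assigns to each $\ell$-line a linear map $\Phi$ from attention patterns to $\R^b$, with $\|\Phi(A)\|_\infty\le 2n^2(5\Lambda)^{3L}\|A\|_F$. It \emph{succeeds} on a prefix if it maps that head's pattern exactly to the indicator vector of the final target's position.
\end{definition}

A successful probe thus outputs the last row of the stack-like pattern. On a frozen head, no probe succeeds with probability above $1/b$.

\begin{theorem}[A single head reveals the stack]\label{thm:main}
Consider any $L$-layer Transformer of width $W$ with advantage $\gamma>0$. Let $\Gamma=CL^2W\log^2(\Lambda D)$, where $C$ is an absolute constant.
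\begin{enumerate}
\item[(a)] Some head has a probe that succeeds with probability at least $\gamma^2/\Gamma$.
\item[(b)] For every $\delta\in(0,1)$, each head can be given at most $\lceil\Gamma/\delta^2\rceil\log D$ probes so that
\[
\E\big[(\acc-1/k)\,\mathbf 1\{\text{no probe succeeds}\}\big]\le\delta .
\]
In particular, some probe succeeds with probability at least $(\gamma-\delta)/(1-1/k)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remark.} Part (b) says that essentially all of the model's advantage comes from inputs on which a single head reveals the target. For a model that solves the task, these are at least a $1-2\delta$ fraction of the test prefixes. The theorem is informative when $b$ is much larger than $\Gamma$. The linear maps are fitted to a line, so the theorem asserts a quantitative linear independence of attention patterns. It does not assert that a map transfers between lines.

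\paragraph{Proof idea.} The prefixes on a line begin with the same tokens. If a head's patterns are nearly linearly dependent, then so are the vectors it fetches from those tokens, and a few of these vectors determine the rest. If this happens in every head, the model's predictions for all $2^m$ values of $i$ can be reproduced from a description much shorter than $x$. These predictions cover $x_1,\dots,x_n$, so they cannot be much better than guesses.

Let $p_\ell$ be the last position of block $\ell\beta$, for $0\le\ell\le L$. For a head in layer $\ell$ and a position $t>p_\ell$, define the \emph{far message}
\[
\sum_{j\le p_{\ell-1}}A_{t,j}\,\big(v(z_j^{\ell-1}),1\big)\in[-1,1]^{d+1}.
\]
We use three lemmas, proved in Appendix~\ref{app:lemmas}. The second is a standard Occam-type bound, and the third is a form of the maximal-volume principle \citep{goreinov}.

\begin{lemma}[Simulation]\label{lem:sim}
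Let $t>p_L$. From the tokens at positions $p_0+1,\dots,t$ and entrywise $\xi$-approximations of all far messages, one can compute a distribution within $(5\Lambda)^{3L}\xi$ of $\pi(z_t^L)$ in the maximum norm.
\end{lemma}

\begin{lemma}[Guessing]\label{lem:guess}
For each string $\sigma$ in a prefix-free set and each $j\in[n]$, let the bit $\chi_{\sigma,j}$ and the distribution $q_{\sigma,j}$ on $[k]$ be functions of $x_0,\dots,x_{j-1}$. Then for uniform $x$ and any choice $\sigma=\sigma(x)$,
\[
\E\sum_{j=1}^n\chi_{\sigma,j}\big(q_{\sigma,j}(x_j)-1/k\big)\le\sqrt{n\,\E|\sigma|}.
\]
\end{lemma}

\begin{lemma}[Spanning]\label{lem:span}
For any finite family $(y_a)$ of Euclidean vectors and any $\eta>0$, there is an index set $Z$ with two properties.
\begin{enumerate}
\item[(i)] For each $a\in Z$, some linear functional of norm at most $1/\eta$ equals $1$ on $y_a$ and $0$ on all $y_{a'}$ with $a'\in Z\setminus\{a\}$.
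\item[(ii)] Every vector of the family is \emph{covered} by $Z$: it is within $\eta$ of a linear combination of $(y_a)_{a\in Z}$ with coefficients in $[-1,1]$.
\end{enumerate}
\end{lemma}

Set $\xi=(5\Lambda)^{-3L}/n$ and $\eta=\xi/(2n)$. Fix a head in layer $\ell$ and a block $c>\ell\beta$, and put $\bar c=\min(c,m)$. The \emph{far matrix} is the submatrix of the pattern with rows in block $c$ and columns $0,\dots,p_{\ell-1}$. It has $n/2^{\bar c}$ rows. By causality it depends only on $x$ and $i_1,\dots,i_{\bar c}$.

A \emph{cell} consists of a head, such a block, and values for those bits among $i_1,\dots,i_{\bar c}$ that lie outside digit $\ell$. Each head and block have $2^{\bar c}/b$ cells. Given $x$, a cell has $b$ far matrices $F_a$, one for each value $a$ of digit $\ell$. We measure them in the Frobenius norm. The tokens up to $p_{\ell-1}$ do not depend on $a$. Hence the far messages in the block are the rows of $F_aV$, where the matrix $V$ has entries in $[-1,1]$ and \emph{does not depend on $a$}.

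\begin{proposition}\label{prop:compress}
For each $x$ and each cell, choose a reference set $Z$ of digit values. Let $\theta\ge1/b$ satisfy $\E|Z|\le\theta b$ for every head and block, where the average is over $x$ and cells. Let $G$ be a set of pairs $(x,i)$ for which every far matrix of $w(x,i)$ is covered by the reference set of its cell. Then
\[
\E[(\acc-1/k)\mathbf 1_G]\le\sqrt{\Gamma\theta}.
\]
\end{proposition}

\begin{proof}
We build a description $\sigma(x)$. It starts with $2^m=n/b$ bits that list the set $\{i:(x,i)\in G\}$. Then, for each cell in a fixed order, it gives:
\begin{itemize}
\item the size $|Z|$ in unary;
\item the matrices $F_aV$ for $a\in Z$;
\item for each of the $b$ far matrices, $|Z|$ covering coefficients, or zeros if it is not covered.
\end{itemize}
All real numbers here lie in $[-1,1]$. We round them within that interval to accuracy $\xi/(4b)$, using a fixed number $\rho=O(L\log(\Lambda D))$ of bits each. These descriptions are prefix-free.

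Since $b\le n/2^{\bar c}$, a cell costs at most $1+(d+3)\rho|Z|\,n/2^{\bar c}$ bits. Summing over cells, blocks and heads, and using $m+1\le\log D$, gives
\begin{equation}\label{eq:length}
\E|\sigma|\le \frac nb+LH(m+1)\Big(\frac nb+(d+3)\rho\theta n\Big)=O\big(L^2W\log^2(\Lambda D)\,\theta n\big).
\end{equation}

For $(x,i)\in G$, combining the stored matrices with the stored coefficients gives every far message to accuracy $\xi$. Indeed, a far matrix has at most $2n+2\le n^2$ columns, so the covering error contributes at most $n\eta=\xi/2$ per entry. Rounding contributes at most $2|Z|\xi/(4b)\le\xi/2$.

Now let $j$ correspond to $(i,u)$. Let $\chi_{\sigma,j}$ indicate that $\sigma$ lists $i$. Let $q_{\sigma,j}$ be the output of Lemma~\ref{lem:sim} at the $u$-th position of block $m+1$, using the messages decoded from $\sigma$. The tokens needed by that lemma are matched pairs of type $1$ and the closing brackets of $x_0,\dots,x_{j-1}$. So for fixed $\sigma$, the distribution $q_{\sigma,j}$ depends only on $x_0,\dots,x_{j-1}$. For $\sigma=\sigma(x)$ and $(x,i)\in G$, it is within $1/n$ of the model's prediction. By Lemma~\ref{lem:guess},
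\[
\E[(\acc-1/k)\mathbf 1_G]\le\sqrt{\E|\sigma|/n}+1/n.
\]
The claim follows from \eqref{eq:length} and $1/n\le\sqrt\theta$, for a large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a head and a block. Suppose that each $x$ and cell has a set $Z$ with property (i) of Lemma~\ref{lem:span}. Restrict the pattern to its far matrix, apply the functionals for $a\in Z$, and output zero in the other coordinates. This is a probe, since $1/\eta=2n^2(5\Lambda)^{3L}$. It succeeds whenever digit $\ell$ lies in $Z$, which has probability $\E|Z|/b$. Also, $A_{0,0}=1$ always, so for each $a$ the trivial probe $A\mapsto A_{0,0}e_a$ succeeds when the digit equals $a$.

(a) Choose every $Z$ by Lemma~\ref{lem:span}. Let $\theta$ be the maximum of $1/b$ and the values $\E|Z|/b$ over heads and blocks. Some probe succeeds with probability at least $\theta$. All far matrices are covered, so Proposition~\ref{prop:compress} gives $\gamma\le\sqrt{\Gamma\theta}$.

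(b) Let $K=\lceil\Gamma/\delta^2\rceil$. If $K\ge b$, use the $b$ trivial probes. Otherwise apply Lemma~\ref{lem:span} $K$ times in each cell, each time to the indices not yet selected. This gives disjoint sets $Z_1,\dots,Z_K$, and at most $K(m+1)\le K\log D$ probes per head. Take the smallest of these sets as the reference set. It has size at most $b/K$ and covers every far matrix that was never selected. Hence all far matrices are covered when no probe succeeds. Apply Proposition~\ref{prop:compress} to that event, with $\theta=1/K$. The last claim follows from $\acc\le1$.
\end{proof}

A probe can succeed on several prefixes of a line only if their patterns are linearly independent. Part (a) therefore has the following consequence.

\begin{corollary}\label{cor:rank}
Suppose that, for every $\ell$, the patterns of each head in layer $\ell$ span at most $r$ dimensions on each $\ell$-line. Then $\gamma\le\sqrt{\Gamma r/b}$. In particular, a frozen Transformer with advantage $\gamma>0$ has width
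\[
W=\Omega\!\left(\frac{\gamma^2D^{1/(L+1)}}{L^2\log^2(\Lambda D)}\right).
\]
\end{corollary}

\subsection{Above the Threshold, Attention Can Ignore the Input}

\begin{theorem}[Frozen attention]\label{thm:frozen}
For every $\varepsilon>0$ there are constants $L_\varepsilon$ and $C_\varepsilon$ such that the following holds for all $L\ge L_\varepsilon$ and all $k,D,N$. Some frozen $L$-layer Transformer with $\Lambda=(kN)^{O(1)}$ and width
\[
W\le C_\varepsilon L^2D^{(1+\varepsilon)/L}\log k
\]
solves $\dyck_{k,D}$ at length $N$. Each row of each of its patterns is uniform on a fixed set of positions.
\end{theorem}

\paragraph{Proof sketch.} The model maintains copies of the top of the stack at geometrically spaced scales, each spread over consecutive tokens. One layer shrinks a copy by a factor close to $W$, so about $\log D/\log W$ layers isolate the target. Keeping the copies current requires the net effect of each recent interval on the stack. Merging these effects is a rectangular matrix product. A fast bilinear algorithm computes it using only fixed linear maps and position-wise products, which makes the cost of merging a lower-order term in the depth. The full proof is in Appendix~\ref{app:frozen}.

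Together, Corollary~\ref{cor:rank} and Theorem~\ref{thm:frozen} answer (Q2).

\begin{corollary}[Sharp threshold]
Fix $k$, and consider frozen Transformers with $\Lambda=D^{O(1)}$ that solve $\dyck_{k,D}$ at length $2D$. Let $\alpha_L$ be the infimum of the exponents $\alpha$ for which $L$ layers and width $O(D^\alpha)$ suffice. Then
\[
\alpha_L\ge\frac1{L+1}\qquad\text{and}\qquad\lim_{L\to\infty}L\alpha_L=1.
\]
For polylogarithmic width, $\Theta(\log D/\log\log D)$ layers are necessary and sufficient.
\end{corollary}

\subsection{Fitting the Training Distribution Does Not Force Informative Attention}

A test prefix can pop $T$ brackets in $T$ steps, whereas a training sample changes its depth by only about $\sqrt T$. The scales of the construction can then grow doubly exponentially.

\begin{theorem}[Typical inputs]\label{thm:typical}
For $N\ge D\ge4$, there is a frozen Transformer with $O(\log\log D)$ layers, width $O(\log^7N\log k)$ and $\Lambda=(kN)^{O(1)}$ with the following property. With probability at least $1-e^{-\log^2N}$ over a training prefix of length $N$, it is correct at every position of positive depth.
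\end{theorem}

The proof is in Appendix~\ref{app:typical}. Take $N=2D$ and fix $k$. With high probability, a polynomial-size validation set contains no error of this model. Yet Corollary~\ref{cor:rank} shows that every frozen model with these parameters has advantage $o(1)$ on the test prefixes. In this regime, inspecting heads one at a time certifies a failure that validation does not detect.

\section{Conclusion}

Whether attention must reflect the Dyck grammar depends on width. Above $D^{(1+o_L(1))/L}$ it can be independent of the input. Well below $D^{1/(L+1)}$, every successful model exposes the stack, up to a linear map, in an individual head.

The results are asymptotic. They are consistent with the experiments of \citet{wen} at $D=4$ and width $50$, where the whole stack fits in a token. They also guarantee only linear readability, and a heatmap may still look unstructured. The exact value of $\alpha_L$ at small depths remains open, as does the question of which linear encoding gradient descent selects.

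\begin{thebibliography}{99}\small
\bibitem[Altabaa et~al.(2026)]{altabaa} A.~Altabaa, T.~Schnabel, K.~Tomlinson. Putting Transformer theories to the test. arXiv:2610.32104, 2026.
\bibitem[Arora et~al.(2024)]{arora} S.~Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668, 2024.
\bibitem[Brunner et~al.(2020)]{brunner} G.~Brunner et al. On identifiability in Transformers. ICLR, 2020.
\bibitem[Chen et~al.(2024)]{chen} L.~Chen, B.~Peng, H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem[Coenen et~al.(2019)]{coenen} A.~Coenen et al. Visualizing and measuring the geometry of BERT. NeurIPS, 2019.
\bibitem[Dong et~al.(2025)]{dong} Y.~Dong et al. Is random attention sufficient for sequence modeling? arXiv:2506.01115, 2025.
\bibitem[Ebrahimi et~al.(2020)]{ebrahimi} J.~Ebrahimi, D.~Gelda, W.~Zhang. How can self-attention networks recognize Dyck-n languages? Findings of EMNLP, 2020.
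\bibitem[Friedman et~al.(2023)]{friedman} D.~Friedman et al. Interpretability illusions in the generalization of simplified models. arXiv:2312.03656, 2023.
\bibitem[Goreinov and Tyrtyshnikov(2001)]{goreinov} S.~Goreinov, E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemporary Mathematics 280, 2001.
\bibitem[Hassid et~al.(2022)]{hassid} M.~Hassid et al. How much does attention actually attend? arXiv:2211.03495, 2022.
\bibitem[Hewitt et~al.(2020)]{hewitt} J.~Hewitt, M.~Hahn, S.~Ganguli, P.~Liang, C.~Manning. RNNs can generate bounded hierarchical languages with optimal memory. EMNLP, 2020.
\bibitem[Huang and Pan(1998)]{huang} X.~Huang, V.~Pan. Fast rectangular matrix multiplication and applications. Journal of Complexity 14, 1998.
\bibitem[Jain and Wallace(2019)]{jain} S.~Jain, B.~Wallace. Attention is not explanation. NAACL, 2019.
\bibitem[Kozachinskiy et~al.(2026)]{kozachinskiy} A.~Kozachinskiy, V.~Opazo, F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
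\bibitem[Lotti and Romani(1983)]{lotti} G.~Lotti, F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoretical Computer Science 23, 1983.
\bibitem[Pippenger and Fischer(1979)]{pippenger} N.~Pippenger, M.~Fischer. Relations among complexity measures. Journal of the ACM 26, 1979.
\bibitem[Sharma et~al.(2026)]{sharma} A.~Sharma, C.~Dawes, S.~Raval. Dissociating decodability and causal use in bracket-sequence Transformers. arXiv:2604.22128, 2026.
\bibitem[Wen et~al.(2023)]{wen} K.~Wen, Y.~Li, B.~Liu, A.~Risteski. Transformers are uninterpretable with myopic methods: a case study with bounded Dyck grammars. NeurIPS, 2023. arXiv:2312.01429.
\bibitem[Wiegreffe and Pinter(2019)]{wiegreffe} S.~Wiegreffe, Y.~Pinter. Attention is not not explanation. EMNLP, 2019.
\bibitem[Yao et~al.(2021)]{yao} S.~Yao, B.~Peng, C.~Papadimitriou, K.~Narasimhan. Self-attention networks can process bounded hierarchical languages. ACL, 2021.
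\end{thebibliography}

\appendix
\section{Omitted Proofs in Section~\ref{sec:theory}}

\subsection{Helper lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
By induction on $\ell$, we estimate $z^\ell_\tau$ for all $p_\ell<\tau\le t$ with error at most $\epsilon_\ell$. The tokens give $\epsilon_0=0$.

Write a far message in layer $\ell$ at position $\tau$ as $(f,\phi)$, where $\phi\in[0,1]$ is its last coordinate. Then
\[
o_\tau=f+(1-\phi)\bar o_\tau,
\]
where $\bar o_\tau$ is the head's output with the softmax restricted to $p_{\ell-1}<j\le\tau$. If $\mu$ vanishes on that range, then $\phi=1$ and we set $\bar o_\tau=0$.

Compute $\bar o_\tau$ from the estimates of layer $\ell-1$. Scores and values have error at most $\Lambda\epsilon_{\ell-1}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\bar o_\tau$ has error at most $3\Lambda\epsilon_{\ell-1}$. Its estimate lies in $[-1,1]^d$, so $o_\tau$ has error at most $2\xi+3\Lambda\epsilon_{\ell-1}$. After applying $g_\ell$, we may take
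\[
\epsilon_\ell=\Lambda(2\xi+3\Lambda\epsilon_{\ell-1})\le(5\Lambda^2)^\ell\xi.
\]
Finally apply $\pi$, and use $\Lambda(5\Lambda^2)^L\le(5\Lambda)^{3L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Let $Y_\sigma$ be the sum for a fixed $\sigma$. Given $x_0,\dots,x_{j-1}$, its $j$-th term has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\E e^{\lambda Y_\sigma}\le e^{\lambda^2n/8}$. By Kraft's inequality,
\[
\E\big[2^{-|\sigma(x)|}e^{\lambda Y_{\sigma(x)}}\big]\le\sum_\sigma2^{-|\sigma|}\,\E e^{\lambda Y_\sigma}\le e^{\lambda^2n/8}.
\]
Jensen's inequality yields $\lambda\E Y_{\sigma(x)}\le\lambda^2n/8+\E|\sigma(x)|\ln2$. Optimize over $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $\vol(Z)$ be the $|Z|$-dimensional volume of the parallelepiped spanned by $(y_a)_{a\in Z}$, with $\vol(\emptyset)=1$. Choose $Z$ to maximize $\vol(Z)/\eta^{|Z|}$. Then $\vol(Z)>0$.

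Removing an index does not increase the objective. So each selected vector is at distance at least $\eta$ from the span of the others, which gives (i). Adding an index does not increase it either. So each unselected $y_a$ is within $\eta$ of its projection $\sum_{a'\in Z}c_{a'}y_{a'}$. Exchanging $a'$ for $a$ gives volume at least $|c_{a'}|\vol(Z)$, and hence $|c_{a'}|\le1$. Selected vectors cover themselves. This gives (ii).
\end{proof}

\subsection{A multiscale stack for frozen attention}\label{app:stack}

This subsection is common to Theorems~\ref{thm:frozen} and~\ref{thm:typical}. From here on, $b$, $m$ and $n$ no longer refer to the test prefixes.

\paragraph{Programming frozen heads.} States consist of \emph{registers} holding integers of absolute value at most $N$. Initially they hold the position, the bracket's direction $\pm1$ and the bits of its type, all zero for the starting token. Registers persist across layers.

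A head with $s=0$, a $0/1$ mask and a scalar value gives each position $t$ the sum of one register over any fixed set of positions up to $t$, after known rescaling. Suppose that in some layer each position needs at most $F$ parities or single entries, all drawn from a fixed list of $G$ registers. Then $FG$ heads suffice.

Distinct reachable arguments of $g_\ell$ are $\Omega(N^{-2})$ apart. So any desired update extends coordinatewise to an $N^{O(1)}$-Lipschitz map. We compute each of the $\lceil\log k\rceil$ bits of the target's type in parallel, and describe the computation for one bit. The output map clips these bits to $[0,1]$ and forms their product distribution, assigning unused codes to type $1$. Thus $\Lambda=(kN)^{O(1)}$.

\paragraph{Summaries and snapshots.} The first layer computes $h_t$. Let $S_t:\mathbb Z\to\mathbb F_2$ give the chosen bit of the unmatched bracket at each level $1,\dots,h_t$, and zero elsewhere. We need $S_t(h_t)$. The difference $S_t-S_{t-1}$ is supported on the level of token $t$, where it equals that token's bit. This holds for both opening and closing brackets.

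A \emph{scale} is a pair $(T,P)$ of positive integers with $P\le T$. Its \emph{epoch} $e\ge0$ consists of positions $eT+1,\dots,(e+1)T$. Its \emph{page} $y\in\mathbb Z$ consists of levels $yP,\dots,(y+1)P-1$. A prefix is \emph{tame} for the scale if $|h_t-h_{eT}|\le P$ for all $e$ and all $t$ in epoch $e$. Every prefix is tame when $P=T$.

Fix a delay $\kappa\ge1$, to be chosen later, and put $\nu=2\kappa+7$. We define two matrices whose rows are pages.
\begin{itemize}
\item The \emph{summary} of epoch $e$ consists of pages $\lfloor h_{eT}/P\rfloor+\{-1,0,1\}$ of $S_{(e+1)T}-S_{eT}$. On a tame prefix, this difference vanishes on all other pages. The summary will be stored in epoch $e+\kappa$.
\item The \emph{snapshot} of epoch $e$ consists of pages $\lfloor h_{eT}/P\rfloor-\{0,\dots,\nu\}$ of $S_{eT}$. It contains every nonzero entry of $S_{eT}$ at levels at least $h_{eT}-\nu P$. It will be stored in epoch $e+\kappa+1$.
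\end{itemize}
In both cases, column $u$ is stored at the $u$-th position of the storing epoch. By causality, anything scheduled after position $N$ can be omitted.

\begin{lemma}[Merging and refining]\label{lem:merge}
Let $(T,P)$ and $(T',P')$ be scales with $T'=rT$ for an integer $r$, $P\mid P'$ and $P'\ge2P$. Regard a coarse page as $P'/P$ fine pages. The following hold on prefixes that are tame for both scales.
\begin{enumerate}
\item[(i)] The summary of a coarse epoch equals $MX$, where $X$ stacks the summaries of its $r$ fine epochs and $M$ has size $(3P'/P)\times3r$.
\item[(ii)] Let $f=\max(0,\lfloor e/r\rfloor-\kappa-2)$. The snapshot of fine epoch $e$ equals $MX$, where $X$ stacks the snapshot of coarse epoch $f$ (omitted if $f=0$) and the summaries of fine epochs $fr,\dots,e-1$. This $X$ has $O(\kappa(P'/P+r))$ rows, all stored before fine epoch $e+\kappa$ begins.
\end{enumerate}
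In both cases $X$ has $P$ columns, and each entry of $M$ is a bit determined by the depths at two fixed positions.
\end{lemma}

\begin{proof}
Put a $1$ in $M$ exactly when the output row and the row of $X$ refer to the same fine page. Part (i) is then a telescoping sum.

For (ii), $S_{eT}$ is $S_{fT'}$ plus the differences over epochs $fr,\dots,e-1$, and $S_0=0$. Since $e-fr<(\kappa+3)r$, tameness gives $|h_{eT}-h_{fT'}|\le(\kappa+3)P'$. Every required level therefore exceeds
\[
h_{eT}-(\nu+1)P\ge h_{fT'}-(\kappa+3)P'-(\kappa+4)P'=h_{fT'}-\nu P'.
\]
So the coarse snapshot contains every relevant nonzero entry of $S_{fT'}$. If $f>0$, it is stored by position $(f+\kappa+2)T'\le eT$. The summaries are stored by the end of fine epoch $e+\kappa-1$.
\end{proof}

\paragraph{The coarsest and finest scales.} We use a chain of scales $(T_i,P_i)$, $0\le i\le m$, with consecutive scales related as in Lemma~\ref{lem:merge} and with $P_m>D$. We first compute all summaries, and then compute snapshots from coarse to fine.

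At scale $m$, the whole stack lies in page $0$. That page of a snapshot is the sum of the middle rows of all earlier summaries, so one layer computes it.

At scale $0$, let $t$ lie in epoch $e'$ and put $e=\max(0,e'-\kappa-2)$. The snapshot of epoch $e$ is zero or is stored before $t$. It determines $S_{eT_0}(h_t)$, because $h_t\ge h_{eT_0}-(\kappa+3)P_0$. Position $t$ fetches this snapshot and the bits and depths at positions $eT_0,\dots,t$, and obtains $S_t(h_t)$. This takes one layer with $O(\kappa^2T_0)$ heads.

\subsection{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

We use the fact that $\omega(1,1,c)-c\to1$ as $c\to\infty$ over every field, where $\omega(1,1,c)$ is the exponent of rectangular matrix multiplication (\citealp{lotti}; see also \citealp{huang}). Explicitly, for every integer $g\ge1$ there is an integer $c\ge1$ such that an $r\times r$ matrix and an $r\times r^c$ matrix over $\mathbb F_2$ can be multiplied by a bilinear algorithm with $O_g(r^{c+1+1/g})$ products. Each product multiplies a fixed parity of entries of the first matrix by a fixed parity of entries of the second. Each output is a fixed parity of products.

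Set
\[
g=\lceil12/\varepsilon\rceil,\qquad m=\lceil L/(1+\varepsilon)\rceil,\qquad a=\lceil(D+1)^{1/(2m)}\rceil,\qquad b=a^2,
\]
and take $T_i=P_i=b^i$. Every prefix is tame, $P_m>D$, and $b\le8D^{(1+\varepsilon)/L}$.

\paragraph{Computing summaries.} Fix a scale $T=b^i$ and one of its epochs $e$. We describe a circuit for its summary. After the first Transformer layer, each position knows its own summary at scale $(1,1)$. We merge repeatedly from a scale $(n,n)$ to $(rn,rn)$, where $n$ and $r$ are powers of $a$. By Lemma~\ref{lem:merge}(i), each merge multiplies a $3r\times3r$ matrix by a $3r\times n$ matrix. We use two kinds of merge.
\begin{itemize}
\item For $r=a$, ordinary multiplication uses $9a\cdot rn$ products.
\item For $r=a^g$ and $n\ge r^c$, we split into blocks and use the fast algorithm. This takes $O_g(r^{1+1/g}n)=O_g(a\cdot rn)$ products.
\end{itemize}
Use the first kind until $n=\min(T,a^{gc})$, then the second as long as it does not overshoot $T$, and then the first again. There are at most $gc+2m/g+g$ rounds of merging.

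A round takes three circuit layers, which compute the entries of $M$, the products and the outputs. In both kinds, $M$ has $9r^2\le9a\cdot rn$ entries. A round contains $T/(rn)$ merges, so each circuit layer has $O_g(aT)$ gates. Pad the circuit with copying layers to depth
\[
\kappa=3\lceil gc+2m/g+g\rceil+1.
\]

Spread circuit layer $y$ evenly over epoch $e+y$, and evaluate it in Transformer layer $y+1$. All of its inputs lie at earlier positions. The last layer writes the summary into epoch $e+\kappa$, in the prescribed layout. In each layer, a position hosts $O_g(a)$ gates. Each gate needs $O(1)$ parities or depths, drawn from $O_g(a)$ registers. So $O_g(b)$ heads suffice for all epochs of this scale. Running all scales in parallel takes $O_g(mb)$ heads.

\paragraph{Computing snapshots.} Apply Lemma~\ref{lem:merge}(ii) with $r=P'/P=b$. The $u$-th position of epoch $e+\kappa+1$ fetches column $u$ of $X$ and the depths that determine $M$, and computes column $u$ of $MX$. It needs $O(\kappa b)$ entries from $O(\kappa)$ registers. Each refinement therefore takes one layer with $O(\kappa^2b)$ heads.

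\paragraph{Total cost.} Including the depth layer and the two layers for the extreme scales, we use
\[
m+\kappa+3\le(1+6/g)m+O_g(1)\le(1+\varepsilon/2)m+O_\varepsilon(1)
\]
layers. This is at most $L$ once $L$ is large enough, and any remaining layers act as the identity. The width is $O_\varepsilon(L^2b\log k)$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:typical}}\label{app:typical}

Take $T_i=2^{a_i}$ and $P_i=2^{\lceil2a_i/3\rceil}$, where $a_{i+1}=\lfloor4a_i/3\rfloor$. Choose the integer $a_0\ge6$ so that $T_0=\Theta(\log^6N)$, with a sufficiently large constant. Let $m$ be the first index with $P_m>D$. Then $m=O(\log\log D)$, consecutive scales satisfy the conditions of Lemma~\ref{lem:merge}, and
\begin{equation}\label{eq:scales}
P_{i+1}\le2T_i,\qquad (T_{i+1}/T_i)P_i\le2T_i .
\end{equation}

Under the training distribution, the depth is the distance from a simple random walk to $2D\mathbb Z$. This is a $1$-Lipschitz function of the walk. By the maximal form of Hoeffding's inequality, an epoch at scale $i$ violates tameness with probability at most
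\[
2\exp(-P_i^2/(2T_i))\le2\exp(-T_0^{1/3}/2).
\]
There are at most $N(m+1)$ epochs. So the prefix is tame at all scales with probability at least $1-e^{-\log^2N}$. It remains to be correct on tame prefixes.

To compute a summary at scale $i$, first compute the scale-$0$ summaries inside its epoch. Each entry is obtained by fetching $O(T_0)$ bits and depths. Then merge through scales $1,\dots,i$ by ordinary multiplication. By \eqref{eq:scales}, a merge into scale $j+1$ has $9P_{j+1}T_{j+1}/T_j=O(T_{j+1})$ scalar products, each determined by one bit and two depths. One circuit layer computes these products and another adds them. Place the circuit as in Appendix~\ref{app:frozen}, with $\kappa=2m+2$. Each position hosts $O(1)$ gates per layer and scale, so $O(\kappa T_0)$ heads suffice.

For a snapshot at scale $i<m$, the product in Lemma~\ref{lem:merge}(ii) has $O(\kappa^2T_i)$ scalar terms, again by \eqref{eq:scales}. One layer computes them, spread evenly over epoch $e+\kappa$. A second layer adds them in epoch $e+\kappa+1$. Each of these layers uses $O(\kappa^3)$ heads.

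Together with the layers of Appendix~\ref{app:stack}, this gives $O(m+1)=O(\log\log D)$ layers and width $O((\kappa^3+\kappa^2T_0)\log k)=O(\log^7N\log k)$. \qed

\end{document}
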